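# How Far Can Ensembling Go in Linear Fine-Tuning: The Sharp Gain over Tuned Ridge for Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao et al. (2025) showed in a linear model that averaging a fine-tuned model with its pre-trained initialization can lower the risk on the fine-tuning task itself. We determine how large such improvements can be once the regularizer is tuned. We consider linear regression with $n$ Gaussian samples and convex averages of $k$ ridge fine-tuned models. Weights and penalties are deterministic, and risk is averaged over the training data. Over all dimensions, covariances, task shifts and noise levels, the largest factor by which an ensemble beats optimally tuned ridge is

$$(1+o(1))\,k\tanh\frac{\log n}{2k}\qquad(n\to\infty,\text{ uniformly in }k).$$

Two-model interpolation can therefore halve the excess risk and do no better, while an unlimited ensemble gains up to $(\frac12+o(1))\log n$. Explicit power-law problems approach these limits. In them, every ridge model has risk bounded away from zero, but an average of ridge models is consistent.

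## 1 Introduction

Weight averaging is a cheap and effective way to repair a fine-tuned model (Wortsman et al., 2022a,b). Hao et al. (2025) observed that interpolating with the pre-trained weights helps even on the downstream task, and called this *overadaptation*. In over-parameterized linear regression, they proved that interpolation improves ridge models whose penalty is below the optimal value. Their theorem does not quantify the improvement, and it does not show a downstream gain over the best penalty. This leaves a basic question:

*By how large a factor can an ensemble reduce the fine-tuning risk after the regularizer has been tuned optimally?*

One might expect a small constant, because all members share their initialization, features and data. We show that their errors can nevertheless be almost uncorrelated. One regularization path can contain on the order of $\log n$ effectively uncorrelated models, and no covariance allows more.

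### 1.1 High-level theoretical insights

For Gaussian features and deterministic tuning, we prove two lower bounds on the expected risk of an ensemble:

1. (Limit set by the number of models): An average of $k$ models improves on its best member by at most a factor $k$. This holds at every sample size, for ridge and for early-stopped gradient flow.
2. (Limit set by the sample size): For ridge models, the factor is at most $(1+o(1))k\tanh(\log n/(2k))$. No assumption is made on the spectrum or the signal-to-noise ratio, and penalties may be arbitrarily small.

We then show that both bounds are asymptotically tight:

1. (Two models): The ensemble of Hao et al. can beat tuned ridge by any factor below 2.
2. (Many models): Equal weights on a geometric grid of penalties approach the limit for every $k$. The examples have polynomial condition number and polynomial signal-to-noise ratio.

## 2 Related Works

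**Ensembling versus tuned regularization.** The closest work is Hao et al. (2025). Wang et al. (2026) show that signed combinations of gradient-flow checkpoints can strictly beat tuned ridge. Self-distillation also improves on ridge using unconstrained mixing weights (Pareek et al., 2024; Dang et al., 2026). Stark et al. (2026) characterize when ridge is asymptotically optimal among spectral filters. We study convex weights, for which we know of no earlier determination of the largest gain.

**Averaging versus selection.** Peng and Yang (2022) compare averaging with selection for nested linear models. Cui and Yang (2026) prove that nested least-squares averaging gains at most a factor 2 in fixed design. Bellec and Yang (2020) show that aggregation of ridge estimators matches the best one up to $O(\sigma^2)$ in fixed design. Chen et al. (2026) study how in-sample and out-of-sample risks of model averages diverge in high dimensions. Our logarithmic gain is an out-of-sample effect.

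**Risk of spectral methods.** Kim et al. (2026) prove that principal component regression matches all monotone filters up to a constant when the signal-to-noise ratio is bounded. Like them, we combine leave-one-out arguments with divided differences. We also use the column deletion of Bartlett et al. (2020), the idea behind generalized cross-validation (Golub et al., 1979), and the standard fixed-point equation for ridge (see Cheng and Montanari, 2024). Our main technical step is concentration under a law reweighted by the squared error. It remains valid when rare designs dominate the risk.

## 3 Motivated by a Surprising Example

Suppose first that the task shift has second moment $\zeta I$, as in the leading-order formulas of Hao et al. A method that fits a fraction $g$ of a sample eigendirection with eigenvalue $s$ incurs a cost proportional to $\zeta(1-g)^2+\sigma^2g^2/s$. Ridge with penalty $\sigma^2/\zeta$ minimizes this for every $s$, a classical fact (see Ali et al., 2019). In that case no ensemble beats tuned ridge.

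Now take $n+1$ features with variances $j^3$. Let each feature carry an equal share of the pre-trained model's risk, and let the noise variance be $n^{-1/2}$. Theorem 5.2 gives the following asymptotic risks.

| Model | Excess risk |
|---|---|
| Pre-trained | $1$ |
| Optimally tuned ridge | $1/2$ |
| Ridge interpolated with the pre-trained model | $1/3$ |
| Average of $k$ ridge models, $k$ fixed | $1/(2k)$ |
| Average of $k\gg\log n$ ridge models | $\pi/\log n$ |

No single penalty removes more than half of the error, yet an average over penalties removes all of it.

## 4 Problem Setup and Notations

**Notation.** The letters $C,c$ denote positive absolute constants that may change between lines. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $S^+$ for the pseudoinverse, and $N=n+1$.

The fine-tuning data are $Y=X\tilde\theta+\epsilon$. The $n$ rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^p$. The noise is independent of $X$, with mean zero and covariance $\sigma^2I$. After a rotation, $\Sigma=\mathrm{diag}(\ell_1,\dots,\ell_p)$.

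The pre-trained model $\hat\theta_{\rm pre}$ is arbitrary. The shift $\Delta=\tilde\theta-\hat\theta_{\rm pre}$ is independent of $(X,\epsilon)$ and has a finite second moment. The excess risk is

$$\mathcal L_{\rm ft}(\hat\theta)=\mathbb E\,(\hat\theta-\tilde\theta)^T\Sigma(\hat\theta-\tilde\theta).$$

The pre-training risk $\mathcal L_{\rm pre}$ is defined in the same way from the parameter and covariance of the pre-training task.

A *monotone filter* is a nondecreasing function $g:[0,\infty)\to[0,1]$ with $g(0)=0$. With $S=X^TX$, it defines

$$\hat\theta_g=\hat\theta_{\rm pre}+g(S)S^+X^T(Y-X\hat\theta_{\rm pre}).$$

Gradient flow at time $t$ has $g(s)=1-e^{-ts}$. The ridge model $\hat\theta_\lambda$ has $g(s)=s/(s+\lambda)$. We allow $\lambda=0$, the ridgeless model, and $\lambda=\infty$, the pre-trained model.

A *ridge ensemble* is $\hat\theta_\pi=\sum_{i=1}^k\pi_i\hat\theta_{\lambda_i}$, where $\pi$ is a probability vector. Hao et al. study the case $(1-\tau)\hat\theta_{\rm pre}+\tau\hat\theta_\lambda$. Define $G(n,k)$ as the smallest constant such that

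$$\inf_{\lambda\in[0,\infty]}\mathcal L_{\rm ft}(\hat\theta_\lambda)\le G(n,k)\,\mathcal L_{\rm ft}(\hat\theta_\pi)$$

for all $p,\Sigma,\Delta,\sigma$ and all ridge ensembles with $k$ members.

**Discussion on the setting.** Weights and penalties may depend on the distribution of the problem, but not on the realized sample. Hao et al. allow sub-Gaussian features and condition on the design. We require Gaussian features and average over the design, and we drop their conditions on the spectrum, shift and noise.

## 5 Main Theorems and Interpretations

**Theorem 5.1.** In the Gaussian setting of Section 4, the following hold.

1. (limit set by the number of models.) For all $n$, all monotone filters $g_1,\dots,g_k$ and all probability vectors $\pi$,
$$\mathcal L_{\rm ft}\Big(\sum_i\pi_i\hat\theta_{g_i}\Big)\ge\sum_i\pi_i^2\mathcal L_{\rm ft}(\hat\theta_{g_i})\ge\frac1k\min_i\mathcal L_{\rm ft}(\hat\theta_{g_i}).$$

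2. (limit set by the sample size.) For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $n\ge C_\eta$, every ridge ensemble satisfies
$$\min_i\mathcal L_{\rm ft}(\hat\theta_{\lambda_i})\le\Big[\frac{k}{(1-\eta)^2}\tanh\frac{\log n}{2k}+C_\eta\Big]\mathcal L_{\rm ft}(\hat\theta_\pi).$$

3. (sharpness.) As $n\to\infty$, uniformly in $k\ge1$,
$$G(n,k)=(1+o(1))\,k\tanh\frac{\log n}{2k}.$$

Sharpness comes from the following family.

**Condition 1.** For fixed $\beta>1$ and $0<\alpha<1$,

$$p=n+1,\qquad \ell_j=j^\beta,\qquad \Delta_j=(p\ell_j)^{-1/2},\qquad \sigma^2=n^{-\alpha}.$$

**Discussion on the condition.** The features have different scales but equal predictive importance. The pre-trained model has risk 1, so the signal-to-noise ratio is $n^\alpha$. The condition number is $p^\beta$.

**Theorem 5.2.** Under Condition 1, as $n\to\infty$:

1. (tuned ridge.) $\displaystyle\inf_\lambda\mathcal L_{\rm ft}(\hat\theta_\lambda)\to\frac{\beta-1}{\beta+1}$.

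2. (two models.) For $\tau=(\beta+1)/(2\beta)$ and suitable $\lambda$, the risk of $(1-\tau)\hat\theta_{\rm pre}+\tau\hat\theta_\lambda$ tends to $(\beta-1)/(2\beta)$.

3. (many models.) For each $k$, an equally weighted ensemble with geometrically spaced penalties satisfies, uniformly in $k$,
$$\mathcal L_{\rm ft}(\hat\theta_\pi)\le\frac{1+o(1)}k\coth\frac{\alpha\log n}{2k}.$$
For fixed $k$, its risk tends to $\frac{\beta-1}{(\beta+1)k}$. If $k/\log n\to\infty$, its risk is
$$(1+o(1))\,\frac{2\pi\cot(\pi/(\beta+1))}{(\beta+1)\,\alpha\log n}.$$

The two-model gain in item 2 is $2\beta/(\beta+1)$. Together with Theorem 5.1, this shows that the supremum of the gain for the ensemble of Hao et al. is exactly 2. For larger ensembles, the best possible gain grows like $k$ while $k\ll\log n$, and then saturates at $\frac12\log n$.

**Consequence for forgetting.** Suppose, in addition to Condition 1, that pre-training is exact and both tasks have covariance $\Sigma$. By the triangle inequality, every estimator has $\sqrt{\mathcal L_{\rm pre}}+\sqrt{\mathcal L_{\rm ft}}\ge1$. The ensemble in item 3 is consistent when $k\to\infty$. Interpolating it with $\hat\theta_{\rm pre}$ therefore gives $(\mathcal L_{\rm pre},\mathcal L_{\rm ft})\to(\tau^2,(1-\tau)^2)$. This is the frontier of an oracle that knows $\tilde\theta$.

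**Comparing with previous viewpoints.** In the usual bias–variance picture, bias increases with the penalty and variance decreases. When this also holds for the cross terms between models, the median member of an ensemble has at most four times the ensemble's risk. That is the case for in-sample error and for $\Sigma=I$.

Out of sample, the unlearned part of the shift acts as extra noise, which is amplified as the fit approaches interpolation. Under Condition 1, lowering the penalty removes this noise exactly as fast as it amplifies the remainder. The error keeps its size and changes its direction, so averaging reduces it.

## 6 Proof Sketches of Theorems 5.1 and 5.2

### 6.1 Correlation of Errors along the Path

The risk of a ridge ensemble is

$$\sum_{i,i'}\pi_i\pi_{i'}\big[B(\lambda_i,\lambda_{i'})+\sigma^2V(\lambda_i,\lambda_{i'})\big],$$

where $B$ and $V$ are the bias and variance cross terms. Appendix A.1 shows that both are nonnegative, which gives the factor $k$.

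For $0<\lambda<\infty$, define the *residual degrees of freedom* $d=d(\lambda)\in(0,N)$ by

$$d+\sum_j\frac{\ell_jd}{\lambda+\ell_jd}=N.\tag{1}$$

We may assume $\Sigma\ne0$. Then $d(\lambda)$ is continuous and increases to $N$, while $d(\lambda)/\lambda$ decreases. If $\Sigma$ has rank at least $N$, then $d(0+)=0$.

Errors can decorrelate only as fast as $d$ changes.

**Lemma 6.1.** For $0<\mu\le\lambda<\infty$,

$$B(\lambda,\mu)\ge\big(1-Cd(\mu)^{-1/3}\big)\frac{d(\mu)}{d(\lambda)}B(\mu,\mu).$$

This bound is empty when $d$ is bounded, a regime that contains infinitely many scales of $\lambda$. The next lemma shows that this whole regime contributes only a constant to the gain.

**Lemma 6.2.** Suppose $p\ge N$ and $\ell_1\ge\dots\ge\ell_p>0$. Put $\bar\ell=\sum_{j\ge n}\ell_j$, and let $d(\lambda_0)=d_*\ge C$. Suppose the penalties of an ensemble lie in $(0,\lambda_0]$, all on one side of $\bar\ell$. If the member $\mu$ is a $\pi$-median of the penalties, then

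$$\mathcal L_{\rm ft}(\hat\theta_\pi)\ge c\,d_*^{-2}\,\mathcal L_{\rm ft}(\hat\theta_\mu).$$

### 6.2 Ensemble Performances Comparison

**The limit on the gain.** In the coordinate $u=\log d$, Lemma 6.1 bounds the cross terms below by a multiple of $e^{-|u-u'|}$. The relevant interval has length at most $\log n$. Averaging $k$ variables with this correlation reduces variance by a factor of at most $1+k\tanh(\log n/(2k))$.

**The matching example.** Under Condition 1, the cross terms converge to $K_\beta(u-u')$ on an interval of length about $\alpha\log n$, where

$$K_\beta(u)=\frac{\sinh((\beta-1)u/2)}{\sinh((\beta+1)u/2)}\le e^{-|u|}.$$

As $\beta\to\infty$ and $\alpha\to1$, both the kernel and the interval match those in the general bound.

## 7 Conclusion and Discussion

For Gaussian features, the largest gain of a ridge ensemble over tuned ridge is asymptotically $k\tanh(\log n/(2k))$. The benefit of two-model interpolation is capped at 2, and several models from the same path can do much better.

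The examples need a growing signal-to-noise ratio, and we make no claim about typical gains in neural networks. For gradient flow we prove only the factor-$k$ bound. Its sharp dependence on $n$ remains open, as do data-dependent tuning and the best constant under a given condition number.

## A Proofs

We prove the inequalities for $B$ with $\Delta$ fixed. Their constants do not depend on $\Delta$, so they extend to random $\Delta$ by averaging.

### A.1 Excess Risk Decomposition and Item 1 of Theorem 5.1

Put $r=1-g$. The error of $\hat\theta_g$ is $-r(S)\Delta+g(S)S^+X^T\epsilon$, so the cross terms for two filters are

$$B(g,g')=\mathbb E\,\Delta^Tr(S)\Sigma r'(S)\Delta,\qquad V(g,g')=\mathbb E\,\mathrm{tr}\{\Sigma g(S)g'(S)S^+\}.$$

The term $V$ is nonnegative. For ridge, it is nonincreasing in each penalty.

To prove $B\ge0$, note that flipping the sign of a column of $X$ preserves its law. Hence $\mathbb E[r(S)\Sigma r'(S)]$ is diagonal, and it suffices to take $\Delta=\mathbf e_j$, a coordinate vector.

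Let $x_j$ be column $j$, and condition on the matrix $X_-$ obtained by setting that column to zero. Let $v_a$ be an orthonormal eigenbasis of $X_-^TX_-$ in $\mathbf e_j^\perp$, with eigenvalues $s_a$. Then

$$(S-s_aI)v_a=b_a\mathbf e_j,\qquad b_a=x_j^TX_-v_a.$$

Write $r[s,s_a]=(r(s)-r(s_a))/(s-s_a)$, with value zero at $s=s_a$. Applying $r[S,s_a]$ to the last identity gives

$$v_a^Tr(S)\mathbf e_j=b_a\,\mathbf e_j^Tr[S,s_a]\mathbf e_j.\tag{2}$$

The last factor is nonpositive for every monotone filter.

The vectors $X_-v_a$ are orthogonal. Reflecting $x_j$ along a nonzero $X_-v_a$ preserves its law and conjugates $S$ by $I-2v_av_a^T$. This changes the sign of only the $v_a$-coordinate of $r(S)\mathbf e_j$. If $X_-v_a=0$, that coordinate is zero by (2). Mixed terms therefore have mean zero, and

$$B(g,g')=\mathbb E\Big[\ell_jr(S)_{jj}r'(S)_{jj}+\sum_a(v_a^T\Sigma v_a)\big(v_a^Tr(S)\mathbf e_j\big)\big(v_a^Tr'(S)\mathbf e_j\big)\Big].$$

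Every summand is nonnegative by (2). Dropping the off-diagonal terms of the ensemble risk and using $\sum_i\pi_i^2\ge1/k$ proves item 1. ∎

### A.2 A Leave-One-Out Representation

From now on $N$ exceeds a large absolute constant. For smaller $N$, Lemma 6.1 follows from $B\ge0$.

Append a test row to $X$. This gives $\bar X=Z\Sigma^{1/2}$, where $Z$ has independent columns $z_j\sim\mathcal N(0,I_N)$. Let $w\sim\mathcal N(0,I_N)$ be independent of $Z$, and put

$$A=\bar X\bar X^T,\quad H_\lambda=(I+A/\lambda)^{-1},\quad y=\bar X\Delta,\quad e_\lambda=\frac{w^TH_\lambda y}{w^TH_\lambda w}.$$

By block inversion, the residual on the test row is $(H_\lambda y)_N/(H_\lambda)_{NN}$. Rotation invariance lets us replace the last coordinate vector by $w/\|w\|$. This direction is independent of $\|w\|$, and $\mathbb E\|w\|^{-2}=1/(N-2)$. Hence

$$B(\lambda,\mu)=(N-2)\,\mathbb E\,e_\lambda e_\mu.\tag{3}$$

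If $y$ is instead an independent standard Gaussian vector, the right side equals $1+V(\lambda,\mu)$.

Let $s_1\le\dots\le s_N$ now denote the eigenvalues of $A$, and let $w_a,y_a$ be coordinates in its eigenbasis. Then

$$e_\lambda=\sum_a\frac{w_ay_a}{T_a(\lambda)},\qquad T_a(\lambda)=\sum_bw_b^2\frac{s_a+\lambda}{s_b+\lambda}=\Big(1+\frac{s_a}\lambda\Big)w^TH_\lambda w.\tag{4}$$

The signs of the $w_a$ are independent, so mixed terms vanish in (3).

Assume $B(\mu,\mu)>0$, since the bias bounds are otherwise trivial. Let $\mathbb P_\mu$ be the law of $(Z,w,a)$ obtained by reweighting with $w_a^2y_a^2/T_a(\mu)^2$. Then

$$B(\lambda,\lambda')=B(\mu,\mu)\,\mathbb E_\mu\Big[\frac{T_a(\mu)}{T_a(\lambda)}\cdot\frac{T_a(\mu)}{T_a(\lambda')}\Big].\tag{5}$$

For functions of $(Z,w_1^2,\dots,w_N^2)$, the law $\mathbb P_\mu$ agrees with the law reweighted by $e_\mu^2$. Equations (4) and (5) also give

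$$e^{-|h|}B(\lambda,\mu)\le B(e^h\lambda,\mu)\le e^{|h|}B(\lambda,\mu).\tag{6}$$

### A.3 Concentration under the Reweighted Law

**Lemma A.1.** Let $\nu$ be a probability law whose density relative to $\mathcal N(0,I_N)$ is proportional to $q(z)^2/(\gamma+z^T\Gamma z)^2$. Here $q$ is a polynomial of degree at most 3, $\gamma\ge0$ and $\Gamma\succeq0$. For $0\preceq M\preceq I$, put $Q=z^TMz$ and $t=\mathrm{tr}M$. Then

$$\mathbb E_\nu(Q-t)^2\le C(1+t),\qquad\text{and}\qquad\mathbb E_\nu(t/Q-1)^2\le C/t\ \text{ if }t\ge100.$$

*Proof.* Split $z=(z',z'')$, where $z'$ holds the coordinates along the top ten eigenvectors of $\Gamma$. Put $R=\|z'\|$.

Given $z''$ and $z'/R$, the density of $R$ is proportional to

$$R^{9}e^{-R^2/2}\,\tilde q(R)^2\Big(\frac{\gamma_1+\gamma_2}{\gamma_1+\gamma_2R^2}\Big)^2,$$

where $\gamma_1,\gamma_2\ge0$ and $\deg\tilde q\le3$. The last factor is at most $\max(1,R^{-4})$, and at least $1/16$ on $[1,2]$. Also $\tilde q(R)^2\le C(1+R)^6\int_1^2\tilde q^2$, by equivalence of norms on cubics. Therefore

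$$\mathbb E_\nu[R^4+R^{-4}]\le C.\tag{7}$$

Now fix $z'$, and take norms with respect to standard Gaussian $z''$. Let $\gamma_*$ be the tenth largest eigenvalue of $\Gamma$. Write

$$U=\gamma+z^T\Gamma z=U_0+z''^T\Gamma''z'',\qquad U_0\ge\gamma_*R^2,\qquad\Gamma''\preceq\gamma_*I.$$

We have $\|U\|_2\le2(U_0+\mathrm{tr}\Gamma'')$ and $\|1/U\|_8\le1/U_0$. If $\mathrm{tr}\Gamma''>100\gamma_*$, Lemma B.2 also gives $\|1/U\|_8\le C/\mathrm{tr}\Gamma''$. Otherwise $\mathrm{tr}\Gamma''\le100U_0/R^2$. In both cases,

$$\|U\|_2\|1/U\|_8\le C(1+R^{-2}).$$

Cauchy–Schwarz gives $\|q^2/U^2\|_1\ge\|q\|_1^2/\|U\|_2^2$ and $\|q^2/U^2\|_2\le\|q\|_8^2\|1/U\|_8^2$. By Lemma B.1, the conditional density of $z''$ thus has $L^2$ norm at most $C(1+R^{-2})^2$. For any function $f$, it follows that

$$\mathbb E_\nu f^2\le C\,\mathbb E_\nu\big[(1+R^{-2})^2\|f\|_4^2\big].\tag{8}$$

For Gaussian $z''$, the mean of $Q$ lies in $[t-10,t+R^2]$ and its variance is at most $2t+4R^2$. So $\|Q-t\|_8\le C(1+R^2)\sqrt{1+t}$ by Lemma B.1. For $t\ge100$, Lemma B.2 gives $\|1/Q\|_8\le C/t$. Apply (8) to $f=Q-t$ and to $f=(Q-t)/Q$, and use (7). ∎

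Let $H_{\lambda,j}$ be $H_\lambda$ with column $j$ deleted. Put $D=\mathrm{tr}H_\lambda$, $D_j=\mathrm{tr}H_{\lambda,j}$ and $Q_j=z_j^TH_{\lambda,j}z_j$. Interlacing gives $D\le D_j\le D+1$.

**Lemma A.2.** Suppose $d=d(\lambda)\ge100$. Each of $D$, $Q_j$ and $w^TH_\lambda w$ is within $C\sqrt d$ of $d$ in $L^2$. This holds under the original law. It also holds under the law reweighted by $e_\mu^2$, for every $\mu>0$ and either choice of $y$.

*Proof.* Each of $w,z_1,\dots,z_p$, conditionally on all other variables, has a law covered by Lemma A.1. This is immediate for $w$ and for the original law. For $z_j$, write $x=\sqrt{\ell_j}z_j$ and $H=H_{\mu,j}$. The Sherman–Morrison formula gives

$$e_\mu=\frac{(\mu+x^THx)\,w^THy-(w^THx)(x^THy)}{\mu\,w^THw+\big[(w^THw)(x^THx)-(w^THx)^2\big]}.$$

The numerator has degree at most 3 in $z_j$, and the bracket is a positive semidefinite quadratic form in $z_j$.

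The same formula gives $N-D=\sum_j\ell_jQ_j/(\lambda+\ell_jQ_j)$. Put $f_j=\ell_jd/(\lambda+\ell_jd)$ and subtract (1):

$$d-D=\sum_jf_j(1-f_j)\,\frac{Q_j/d-1}{1-f_j+f_jQ_j/d}.$$

Each fraction lies between $1-d/Q_j$ and $Q_j/d-1$. Let $\omega_j\propto f_j(1-f_j)$ be deterministic weights summing to one. If $D\le d$, then $\sum_j\omega_jQ_j\ge d$. If $D\ge d$, then $\sum_j\omega_j/Q_j\ge1/d$. Consequently,

$$(d-D-1)_+\le\sum_j\omega_j|Q_j-D_j|\,\mathbf 1\{D_j\le d\},$$

$$(D/d-1)_+\le\sum_j\omega_j|D_j/Q_j-1|\,\mathbf 1\{D_j\ge d\}.$$

Since $D_j$ does not depend on $z_j$, Lemma A.1 and Minkowski's inequality give $\|D-d\|_2\le C\sqrt d$. One more application of Lemma A.1 bounds $Q_j-D_j$ and $w^TH_\lambda w-D$. ∎

*Proof of Lemma 6.1.* We may assume $d(\mu)$ is large. By (4), $T_a(\mu)/T_a(\lambda)\ge w^TH_\mu w/w^TH_\lambda w$. Lemma A.2 and Chebyshev's inequality show that these two quadratic forms are within a factor $1\pm d(\mu)^{-1/3}$ of $d(\mu)$ and $d(\lambda)$, with $\mathbb P_\mu$-probability at least $1-Cd(\mu)^{-1/3}$. Apply (5) with $\lambda'=\mu$. ∎

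### A.4 Analysis near Interpolation

We work under the assumptions of Lemma 6.2. Put $m=\sum_{b\ge3}(s_b+\mu)^{-1}$. For a fixed index $a$, write $T_a(\mu)=\sum_bc_bw_b^2$, where $c_b=(s_a+\mu)/(s_b+\mu)$. Define

$$\phi(t)=\mathbb E_w\big[w_a^2e^{-tT_a(\mu)}\big]=(1+2t)^{-1}\prod_b(1+2tc_b)^{-1/2}.\tag{9}$$

**Lemma A.3.** Let $\delta\in(0,1]$. If $a\ge3$, or if $a=2$ and $(s_2+\mu)m\ge\delta$, then

$$\mathbb E_\mu\big[T_a(\mu)^{-1/4}\mid Z,a\big]\le C\delta^{-1/2}.$$

*Proof.* In both cases $c_a=1$, $c_1\ge1$ and $\sum_{b\ne1,a}c_b\ge\delta$. For $t\ge1$,

$$\prod_{b\ne1,a}\frac{1+2tc_b}{1+2c_b}\ge1+(t-1)\sum_{b\ne1,a}\frac{2c_b}{1+2c_b}\ge\frac{2\delta t}3.$$

Thus $\phi(t)\le C\delta^{-1/2}t^{-5/2}\phi(1)$ for $t\ge1$. The conditional expectation is a constant multiple of $\int_0^\infty t^{5/4}\phi\,dt\big/\int_0^\infty t\phi\,dt$. Split the numerator at $t=1$ and use $\phi(1)\le2\int_0^1t\phi\,dt$. ∎

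The remaining case is $a=2$ with a large gap above $s_2$. We show that $s_2+\mu$ is then unlikely to be much smaller than $\bar\ell$.

**Lemma A.4.** Put $\rho=\min(\bar\ell,1/m)$. For all $\delta$ below an absolute constant,

$$\mathbb P_\mu(a=2,\ s_2+\mu\le\delta\rho)\le C\delta^{1/12}.$$

*Proof.* Let $\kappa_a=\mathbb E_w[w_a^2/T_a(\mu)^2]$. Exchanging $w_1$ and $w_2$ shows that $\kappa_1\ge\kappa_2$. Hence $F=(y_1^2+y_2^2)\kappa_2$ satisfies $y_2^2\kappa_2\le F\le\sum_ay_a^2\kappa_a$.

Let $v_b$ be the right singular vectors of $\bar X$. Under the original law, condition on $(s_b,v_b)_{b\ge3}$, which fixes $m$ and $\rho$. With $x=s_2+\mu$, it suffices to prove the conditional inequality

$$\mathbb E[F\,\mathbf 1\{x\le\delta\rho\}]\le C\delta^{1/12}\,\mathbb EF.\tag{10}$$

We may assume $\mu\le\rho/2$, as the event is otherwise empty. Then $\mu\le s_3$, so $\sum_{b\ge3}1/s_b\le2m\le2/\rho$.

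*Step 1: the conditional law.* Let $E=\mathrm{span}(v_3,\dots,v_N)^\perp$, and let $\Sigma'$ be the inverse of the compression of $\Sigma^{-1}$ to $E$. Since $E$ has codimension $n-1$, Cauchy interlacing gives $\mathrm{tr}\Sigma'\ge\bar\ell$.

Apply Lemma B.3 in dimensions $(N,p)$ and $(2,p-N+2)$. The powers of $s_a$ in the two densities agree. So $(s_a,v_a)_{a\le2}$ are distributed as the squared singular values and right singular vectors of a matrix $W$ with two independent $\mathcal N(0,\Sigma')$ rows, reweighted by

$$\Psi=\prod_{b\ge3}(1-s_1/s_b)_+(1-s_2/s_b)_+.$$

Put $U=s_1+s_2=\|W\|_F^2$. Then $\Psi\le1$ always, and $\Psi\ge1/2$ when $U\le\rho/4$.

Choose $\vartheta\ge0$ so that $\Sigma''=(\Sigma'^{-1}+\vartheta I)^{-1}$ has trace $\rho/100$. We may equivalently give $W$ independent $\mathcal N(0,\Sigma'')$ rows and use the weight $\Psi e^{\vartheta U/2}$. Probabilities and norms below refer to this Gaussian law. The normalizing constant cancels in (10).

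*Step 2: the size of $F$.* We have $\kappa_2=\int_0^\infty t\phi(t)\,dt$. In (9), the product over $b\ge3$ lies between $e^{-txm}$ and $(1+2txm)^{-1/2}$. Also $2c_1t\le1+2c_1t\le c_1(1+2t)$. For $xm\le1$, integration shows that $\kappa_2$ is within constant factors of

$$\sqrt{\frac{s_1+\mu}{x}}\,\log\frac2{xm}.$$

Put $\Xi=\|W\Delta\|^2\sqrt{s_1+\mu}$ and $\Lambda=\rho^{-1/2}\log(2/(\rho m))$. Using $\log(\rho/x)\le C(\rho/x)^{1/6}$, we obtain

$$c\Lambda\Xi\le F\le C\Lambda\Xi\,(\rho/x)^{2/3}\qquad\text{whenever }x\le\rho.\tag{11}$$

*Step 3: the left side of (10).* Let $\ell_*$ be $\mathrm{tr}\Sigma''$ minus its largest eigenvalue, and put $\xi=(\Delta^T\Sigma''\Delta)\sqrt{\ell_*+\mu}$.

In the eigenbasis of $\Sigma''$, take a unit vector in $\mathbb R^2$ orthogonal to the column of $W$ with the largest variance. Testing $WW^T$ on it bounds $s_1$ by a weighted sum of independent $\chi_1^2$ variables with mean $\ell_*$. Lemma B.1 then gives $\|\Xi\|_5\le C\xi$.

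The variable $100U/\rho$ is a convex combination of $\chi_2^2$ variables, so $\mathbb E(\rho/U)^{15/16}\le C$ by Jensen's inequality. On $\{x\le\delta\rho\}$ we have $U\le2\delta\rho$ and $(\rho/x)^{2/3}\le\delta^{1/12}(2\rho/U)^{3/4}$. By (11) and Hölder's inequality, the unnormalized left side of (10) is at most

$$C\delta^{1/12}\Lambda\xi\,e^{\vartheta\delta\rho}.$$

*Step 4: the right side of (10).* We have $\mathbb EU=\rho/50$. The Cauchy–Binet formula gives

$$\mathbb E\det(WW^T)=(\mathrm{tr}\Sigma'')^2-\mathrm{tr}(\Sigma''^2)\ge\ell_*\rho/100.$$

By Markov's inequality and Lemma B.1, there is an event of probability at least $1/2$ on which $U\le\rho/4$ and each of $U$, $\|W\Delta\|^2$ and $\det(WW^T)$ is at least a constant times its mean. On this event $x\le\rho$ and $s_1\ge\det(WW^T)/U\ge c\ell_*$, so $\Xi\ge c\xi$. By (11), the unnormalized $\mathbb EF$ is at least $c\Lambda\xi e^{c\vartheta\rho}$. This proves (10) for $\delta\le c$. ∎

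*Proof of Lemma 6.2.* Let $\Pi$ project onto the two-dimensional orthogonal complement of $z_1,\dots,z_{n-1}$. Then $s_2\le\sum_{j\ge n}\ell_jz_j^T\Pi z_j$, so Lemma A.1 gives $\mathbb E_\mu s_2\le C\bar\ell$.

Fix a small absolute $\delta$. By this bound and Lemmas A.2–A.4, the following hold together with $\mathbb P_\mu$-probability at least $1/2$:

- $w^TH_{\lambda_0}w\le2d_*$ and $s_2\le C\bar\ell$;
- if $a=2$, then $s_2+\mu>\delta\rho$;
- in the cases covered by Lemma A.3, $T_a(\mu)\ge c$.

On this event, we claim that $T_a(\lambda)\le Cd_*T_a(\mu)$ for all members $\lambda$ on one side of $\mu$.

If $a=1$, then $T_1$ is nondecreasing, so the claim holds for $\lambda\le\mu$.

In the cases covered by Lemma A.3, for $\mu\le\lambda\le\lambda_0$,

$$T_a(\lambda)=s_a\,w^T(A+\lambda I)^{-1}w+w^TH_\lambda w\le T_a(\mu)+2d_*\le Cd_*T_a(\mu).$$

Otherwise $a=2$ and $(s_2+\mu)m<\delta$, which forces $s_2+\mu>\delta\bar\ell$. If the members lie below $\bar\ell$, then for $\mu\le\lambda\le\bar\ell$,

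$$T_2(\lambda)\le\frac{s_2+\lambda}{s_2+\mu}T_2(\mu)\le(1+1/\delta)T_2(\mu).$$

If they lie above $\bar\ell$, take $\bar\ell\le\lambda\le\mu$. The terms $b\ge2$ of $T_2$ are nondecreasing in the penalty. The term $b=1$ is at most $(1+s_2/\bar\ell)w_1^2\le CT_2(\mu)$. This proves the claim.

Each side of a median carries weight at least $1/2$. By (5), the bias of the ensemble is at least $cd_*^{-2}B(\mu,\mu)$. By monotonicity, its variance is at least $\sigma^2V(\mu,\mu)/4$. ∎

### A.5 Proof of Item 2 of Theorem 5.1

Let $R_*$ be the smallest risk of a member. Suppose the members are divided into groups with total weights $m_l$, and the normalized ensemble of group $l$ has risk at least $R_*/G_l$. Nonnegativity of the cross terms and Cauchy–Schwarz give

$$\mathcal L_{\rm ft}(\hat\theta_\pi)\ge R_*\sum_l\frac{m_l^2}{G_l}\ge\frac{R_*}{\sum_lG_l}.\tag{12}$$

The penalties $0$ and $\infty$ each form a group with $G_l=1$, so it suffices to treat positive finite penalties. Their risks are continuous in $\Sigma$ by dominated convergence. Appending coordinates and perturbing $\Sigma$, we may assume $p\ge N$ and $\Sigma\succ0$.

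Choose $d_*=d_*(\eta)$ so large that Lemma 6.2 applies and $Cd_*^{-1/3}\le\eta$ in Lemma 6.1. For $N>d_*$, define $\lambda_0$ by $d(\lambda_0)=d_*$. Divide the members as follows.

1. Members with $\lambda\le\lambda_0$ form two groups, split at $\bar\ell$. By Lemma 6.2, each has $G_l\le Cd_*^2$.
2. Other members with $\sigma^2V(\lambda,\lambda)\ge\eta R_*$ form one group. Since $V$ is monotone, all its cross terms are at least $\eta R_*$, so $G_l\le1/\eta$.
3. The remaining members have $B(\lambda,\lambda)\ge(1-\eta)R_*$. With $u_i=\log d(\lambda_i)$, Lemma 6.1 gives
$$B(\lambda_i,\lambda_{i'})\ge(1-\eta)^2R_*e^{-|u_i-u_{i'}|}.$$
The $u_i$ lie in an interval of length at most $\log n$. By Lemma B.4, $G_l\le(1-\eta)^{-2}[1+k\tanh(\log n/(2k))]$.

Substituting into (12) proves item 2. ∎

### A.6 Proof of Theorem 5.2

Implicit constants in this section may depend on $\alpha,\beta$ and on the parameter $\delta$ below.

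**Bias cross terms.** Put $\bar e_\lambda=w^TH_\lambda y/d(\lambda)$. Lemma A.2, under the law reweighted by $e_\lambda^2$, gives

$$\|e_\lambda-\bar e_\lambda\|_2\le Cd(\lambda)^{-1/2}\|e_\lambda\|_2.\tag{13}$$

Column sign symmetry and the Sherman–Morrison formula give

$$\mathbb E\,y^TH_\lambda y=\frac1N\sum_j\mathbb E\frac{\lambda Q_j}{\lambda+\ell_jQ_j}=\frac{d^2}N\big(1+O(d^{-1/2})\big).\tag{14}$$

For the second equality, replacing $Q_j$ by $d$ causes a relative error of at most $|Q_j/d-1|$, which Lemma A.2 controls. Also $\sum_j\lambda/(\lambda+\ell_jd)=d$ by (1), because $p=N$.

Since $H_\lambda^2\preceq H_\lambda$, (14) gives $N\|\bar e_\lambda\|_2^2=O(1)$. For $\mu<\lambda$ with $d(\mu)$ large, put $h=\log(\lambda/\mu)$ and $u=\log(d(\lambda)/d(\mu))\in[0,h]$. Combine (3), (13) and (14) with the identity $H_\lambda H_\mu=(\lambda H_\mu-\mu H_\lambda)/(\lambda-\mu)$. This yields

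$$B(\lambda,\mu)=\frac{\sinh(h/2-u)}{\sinh(h/2)}+O\big(d(\mu)^{-1/2}(1+1/h)\big).\tag{15}$$

**Growth of $d$.** Put $v=\lambda/d$ and $\psi(x)=v/(v+x^\beta)$, so that $d=\sum_{j=1}^N\psi(j)$. The function $\psi(1-\psi)=-x\psi'(x)/\beta$ is unimodal. Integration by parts gives

$$\frac{\partial d}{\partial\log v}=\sum_j\psi(j)(1-\psi(j))\le\frac14+\frac1\beta\int_0^N\psi\le\frac d\beta+2.$$

Since $\lambda=vd$, it follows that

$$\frac{\partial\log d}{\partial\log\lambda}\le\frac1{\beta+1}+\frac2d.\tag{16}$$

**Variance.** Equations (3) and (13), with $y$ an independent Gaussian vector, give

$$1+V(\lambda,\lambda)=\big(1+O(d^{-1/2})\big)\,N\,\mathbb E\,\mathrm{tr}H_\lambda^2/d^2.$$

We have $H_\lambda\succeq H_\lambda^2\succeq\frac12H_\lambda H_{2\lambda}=H_\lambda-\frac12H_{2\lambda}$. For large $d$, (16) gives $d(2\lambda)\le\sqrt2\,d(\lambda)$. Lemma A.2 then yields

$$cN/d\le1+V(\lambda,\lambda)\le CN/d.\tag{17}$$

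**A lower bound for every penalty.** Put $d_1=N^{(1-\alpha)/2}$. At $d(\lambda)=d_1$, (17) shows that $\sigma^2V(\lambda,\lambda)\to\infty$. By monotonicity, the same holds for all smaller penalties, including zero.

If $d(\mu)\ge d_1$, apply (6), (15) and (16) with $h=d_1^{-1/4}$. Uniformly in such $\mu$,

$$B(\mu,\mu)\ge e^{-h}B(e^h\mu,\mu)\ge\frac{\beta-1}{\beta+1}-o(1).$$

The pre-trained model has risk 1. This proves the lower bound in item 1.

**The limiting kernel.** Fix $\delta\in(0,\alpha/2)$, and let $J$ be the interval of penalties with $N^{1-\alpha+\delta}\le d\le N^{1-\delta}$. Comparing the sum $d=\sum_j\psi(j)$ with an integral gives

$$0\le v^{1/\beta}\int_0^\infty\frac{dx}{1+x^\beta}-d\le1+\frac{vN^{1-\beta}}{\beta-1}.$$

Also $d\ge\frac12\min(N,\lfloor v^{1/\beta}\rfloor)$, so $v^{1/\beta}=O(N^{1-\delta})$ on $J$. Hence $\lambda=c_\beta d^{\beta+1}(1+O(N^{-\delta'}))$ on $J$, for some $c_\beta,\delta'>0$.

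Thus $u=h/(\beta+1)+O(N^{-\delta'})$ in (15). The derivative of its main term with respect to $u$ is $O(1+1/h)$. After decreasing $\delta'$, we get $B(\lambda,\mu)=K_\beta(h/(\beta+1))+O(N^{-\delta'}(1+1/h))$. For $h\le N^{-\delta'/2}$, use (6) to compare with $h=N^{-\delta'/2}$. By (17), $\sigma^2V=O(N^{-\delta})$ on $J$. Therefore, for some $\delta''>0$ and uniformly in $\lambda,\mu\in J$,

$$B(\lambda,\mu)+\sigma^2V(\lambda,\mu)=K_\beta\Big(\frac{\log(\lambda/\mu)}{\beta+1}\Big)+O(N^{-\delta''}).\tag{18}$$

Since $K_\beta(0)=(\beta-1)/(\beta+1)$, this completes item 1.

**Two models.** For $\mu\in J$, letting $\lambda\to\infty$ in (15) gives $B(\infty,\mu)=d(\mu)/N+o(1)=o(1)$. The interpolated model therefore has risk $(1-\tau)^2+\tau^2K_\beta(0)+o(1)$. Substituting $\tau=(\beta+1)/(2\beta)$ proves item 2.

**Many models.** In the coordinate $(\log\lambda)/(\beta+1)$, the interval $J$ has length $L=(\alpha-2\delta)\log N+o(1)$. Choose $k$ points in it at spacing $L/k$, with equal weights. By (18), the risk is

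$$\frac1k\sum_{|i|<k}\Big(1-\frac{|i|}k\Big)K_\beta\Big(\frac{iL}k\Big)+O(N^{-\delta''}).$$

Since $K_\beta(u)\le e^{-|u|}$, the main term is at most $k^{-1}\coth(L/(2k))$. This quantity is at least $2/L$, so the error is negligible uniformly in $k$.

For fixed $k$, only the term $i=0$ survives. For $k/L\to\infty$, the main term is a Riemann sum asymptotic to

$$\frac1L\int_{\mathbb R}K_\beta(u)\,du=\frac{2\pi}{(\beta+1)L}\cot\frac\pi{\beta+1}.$$

Here we used the standard integral $\int_{\mathbb R}\frac{\sinh au}{\sinh bu}du=\frac\pi b\tan\frac{\pi a}{2b}$ for $0<a<b$. Letting $\delta\to0$ sufficiently slowly proves item 3. ∎

### A.7 Proof of Item 3 of Theorem 5.1

For $k\le\sqrt{\log n}$, item 1 gives the upper bound on $G(n,k)$, since the hyperbolic tangent tends to one. For larger $k$, the quantity $k\tanh(\log n/(2k))$ tends to infinity uniformly. Item 2 then gives the upper bound on letting $\eta\to0$.

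Conversely, $\tanh(\alpha x)\ge\alpha\tanh x$ for $x\ge0$. Theorem 5.2 therefore gives, uniformly in $k$,

$$G(n,k)\ge\Big(\alpha\,\frac{\beta-1}{\beta+1}-o(1)\Big)\,k\tanh\frac{\log n}{2k}.$$

Let $\alpha\to1$ and $\beta\to\infty$. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Janson, 1997, Chapter 5; Carbery and Wright, 2001). Let $q$ be a nonzero polynomial of degree at most 4 in a standard Gaussian vector of any dimension. Then $\|q\|_{10}\le C\|q\|_1$, and $\mathbb P(|q|\le\varepsilon\|q\|_1)\le C\varepsilon^{1/4}$ for all $\varepsilon>0$.

**Lemma B.2.** Let $z$ be standard Gaussian. Suppose $M^TM\preceq I$ and $t=\mathrm{tr}(M^TM)\ge90$. For any fixed vector $v$, the variable $Q=\|Mz+v\|^2$ satisfies $\|1/Q\|_8\le C/t$.

*Proof.* Gaussian integration gives $\mathbb Ee^{-sQ}\le\det(I+2sM^TM)^{-1/2}\le(1+2s)^{-t/2}$. Integrate against $s^7/7!$ over $s>0$. ∎

**Lemma B.3** (see Muirhead, 1982, Chapter 3). Consider an $N\times p$ matrix with independent $\mathcal N(0,\Sigma)$ rows, where $p\ge N$ and $\Sigma\succ0$. Its squared singular values $s_1<\dots<s_N$ and randomly signed right singular vectors $v_a$ have joint density proportional to

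$$\prod_as_a^{(p-N-1)/2}\,e^{-s_av_a^T\Sigma^{-1}v_a/2}\prod_{a<b}(s_b-s_a),$$

relative to Lebesgue measure and the uniform law on orthonormal frames.

*Proof.* For $\Sigma=I$, this is the Wishart eigenvalue density with an independent uniform frame. For general $\Sigma$, multiply by the Gaussian likelihood ratio. ∎

**Lemma B.4.** If $u_1,\dots,u_k$ lie in an interval of length $L$ and $\pi$ is a probability vector, then

$$\sum_{i,i'}\pi_i\pi_{i'}e^{-|u_i-u_{i'}|}\ge\Big[1+k\tanh\frac L{2k}\Big]^{-1}.$$

*Proof.* Merge repeated points, sort them, and let $h_i$ be the gaps. The matrix $M=(e^{-|u_i-u_{i'}|})$ is the covariance of a Gaussian Markov chain, so

$$x^TM^{-1}x=x_1^2+\sum_i\frac{(x_{i+1}-e^{-h_i}x_i)^2}{1-e^{-2h_i}}.$$

Thus $\mathbf 1^TM^{-1}\mathbf 1=1+\sum_i\tanh(h_i/2)$, which is at most $1+k\tanh(L/(2k))$ by concavity. Cauchy–Schwarz gives $1\le(\pi^TM\pi)(\mathbf 1^TM^{-1}\mathbf 1)$. ∎
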